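# Uniqueness of the Minimum Aperture Simplicial Cone: A Counterexample and Corrected Statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the separation of $n\ge2$ non-negative sources from finitely many noiseless samples, mixed by an invertible non-negative matrix. The main theorem of Ouedraogo, Souloumiac, Jaïdane and Jutten asserts that the mixing cone is the unique non-negative Minimum Aperture Simplicial Cone (MASC) of the data if and only if the positive orthant is that of the sources. With the minimum taken over non-negative cones, as in their optimization problem, this equivalence is false, so it has no proof at full strength. We give a $3\times3$ integer counterexample, a short proof of the "only if" part, and a corrected equivalence. We show that the "if" part holds for all sources exactly when $n=2$ or the mixing matrix is monomial. We also show that given sources allow the recovery of every mixing matrix exactly when they are locally dominant. For a fixed mixing matrix with no two orthogonal columns, samples on every facet and close enough to its edges suffice.

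## I. INTRODUCTION

Non-negative Blind Source Separation (N-BSS) seeks two non-negative factors of an observed matrix. In the noiseless determined case, the model is

$$X=AS, \tag{1}$$

where the mixing matrix $A\in\mathbb R_+^{n\times n}$ is invertible, $n\ge2$, and the columns of $S\in\mathbb R_+^{n\times K}$ are the source samples. The aim is to recover $A$ up to the order and scale of its columns, that is, to recover the cone $\mathrm{Span}^+(A)$ which they generate.

Two kinds of uniqueness results are relevant here. The first kind uses non-negativity alone. Donoho and Stodden [2] described a factorization as a simplicial cone lying between the data and the orthant. Laurberg et al. [3] and Gillis [4] gave further conditions for uniqueness, together with ways of producing several such cones.

The second kind selects a cone or a simplex by minimizing its size. For samples summing to one, Lin et al. [5] and Fu et al. [6] gave conditions under which the enclosing simplex of least volume is the true one. For that criterion, success does not depend on the full rank matrix $A$ [5, Prop. 1]. Other criteria are more delicate. Vu Thanh and Gillis [7] observe that normalizing the rows of the source matrix can destroy identifiability for unbalanced sources. Dorrell et al. [8] use, for a different objective, a scattering condition which involves the mixing matrix.

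Ouedraogo et al. [1] replace the volume by the *aperture*. Their main theorem [1, Theorem 5] asserts the equivalence of two conditions:

- $(C_X)$: $\mathrm{Span}^+(A)$ is the unique non-negative MASC of $X$.
- $(C_S)$: the orthant $\mathbb R^n_+$ is the unique non-negative MASC of $S$.

**This paper does not give a simpler proof of that equivalence, because $(C_S)\Rightarrow(C_X)$ is false for every $n\ge3$.** We instead prove the valid implication and determine for which mixing matrices, and for which sources, the other one can be kept. If cones outside the orthant are allowed to compete, the equivalence becomes true, but only because no MASC then exists. No result of [1] is assumed. Beyond elementary linear algebra and calculus, we use only Hadamard's inequality.

Section II fixes the definitions. Section III presents the corrected equivalence, the counterexample and two sufficient conditions, and Section IV concludes. The theorems are proved in the appendices.

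## II. GEOMETRICAL SETTING

### A. Definitions and a monotonicity property

We write $u_j$ for the $j$-th column of $U$, $e_j$ for that of $I_n$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between matrices are entrywise. A *monomial* matrix is a permutation matrix times a diagonal matrix with positive diagonal.

**Definition 1: Simplicial cone and aperture [1].** For an invertible $n\times n$ matrix $U$, put

$$\mathrm{Span}^+(U)=\{Uy: y\ge0\},\qquad \mathcal A(U)=\frac{|\det U|}{\|u_1\|\cdots\|u_n\|}. \tag{2}$$

*Remarks:*

- The columns of $U$ span the extreme rays of its cone. The cone thus determines them up to order and scale, and so it determines $\mathcal A(U)$.
- Hadamard's inequality states that $\mathcal A(U)\le1$, with equality exactly when the columns of $U$ are pairwise orthogonal.

The next lemma is the strict form of [1, Theorem 3]. A similar comparison of norms appears in [1, Prop. 5].

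**Lemma 1.** *Let $U,V\ge0$ be invertible. If $\mathrm{Span}^+(U)\subsetneq\mathrm{Span}^+(V)$, then $\mathcal A(U)<\mathcal A(V)$.*

*Proof:* Scale the columns of $V$ to unit length. Their inner products are non-negative, so

$$\|Vy\|\ge\|y\|\qquad\text{for all }y\ge0. \tag{3}$$

Writing $U=VM$ with $M\ge0$, we obtain $\mathcal A(U)\le\mathcal A(V)\mathcal A(M)$. If $\mathcal A(M)=1$, the $n$ columns of $M$ are orthogonal and non-negative, so their supports are disjoint. Then $M$ is monomial and the two cones coincide, which is excluded. Hence $\mathcal A(M)<1$. ∎

### B. Cones of minimum aperture

**Definition 2: Non-negative MASC.** A cone $\mathrm{Span}^+(U)$ is *admissible* for a matrix $Y\ge0$ if $U$ is invertible, $U\ge0$ and $U^{-1}Y\ge0$. An admissible cone is the *unique non-negative MASC* of $Y$ if every other admissible cone has a strictly larger aperture.

These are the constraints of the optimization problem (20) of [1]. They agree with Definition 1 of [1], where generators are non-negative, and with the discussion following Proposition 4 there. Taken alone, Definition 6 of [1] could also be read as allowing competitors with entries of either sign. That reading empties the theorem of content.

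**Proposition 1.** *If the constraint $U\ge0$ is dropped for competing cones, no matrix $Y\ge0$ has a MASC. Both sides of [1, Theorem 5] are then always false.*

*Proof:* For $t>0$, the cone generated by $e_1-te_2,e_2,\dots,e_n$ contains the orthant. Its aperture $(1+t^2)^{-1/2}$ tends to $0$ as $t\to\infty$, whereas every aperture is positive. ∎

We use Definition 2 from now on.

## III. CONDITIONS FOR UNIQUE RECOVERY OF THE MIXING CONE

### A. Necessary condition

The equivalence of [1] becomes correct when, on the data side, least aperture is replaced by minimality under inclusion.

**Theorem 1.** *Condition $(C_S)$ holds if and only if no admissible cone for $X$ is strictly contained in $\mathrm{Span}^+(A)$. In particular, $(C_X)$ implies $(C_S)$.*

*Proof:* See Appendix A. The change of variables used there comes from the forward part of [1, Appendix D].

### B. Failure of the converse

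Theorem 1 says nothing about admissible cones which cross the boundary of $\mathrm{Span}^+(A)$. Such a cone can have a smaller aperture. The sources in the following example belong to the hexagonal family used in [3] to illustrate non-unique factorizations.

**Proposition 2.** *Condition $(C_S)$ holds and condition $(C_X)$ fails for*

$$A=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad S=\begin{pmatrix}3&2&3&2&0&0\\2&3&0&0&3&2\\0&0&2&3&2&3\end{pmatrix}.$$

*Proof:* Let $\mathrm{Span}^+(U)$ be admissible for $S$. For each $i$, two independent samples vanish in coordinate $i$. As non-negative combinations of the columns of $U\ge0$, they can only use columns which vanish in coordinate $i$. Each row of $U$ therefore has two zeros. Thus $U$ is monomial, the orthant is the only admissible cone, and $(C_S)$ holds.

On the other hand,

$$AS=\begin{pmatrix}8&7&8&7&5&5\\7&8&5&5&8&7\\5&5&7&8&7&8\end{pmatrix}
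=\underbrace{\begin{pmatrix}1&2&2\\2&1&2\\2&2&1\end{pmatrix}}_{W}
\begin{pmatrix}0&1&0&1&3&3\\1&0&3&3&0&1\\3&3&1&0&1&0\end{pmatrix}.$$

So $\mathrm{Span}^+(W)$ is admissible for $X$. Since $\det W=5$ and $\det A=4$,

$$\mathcal A(W)^2=\frac{25}{729}<\frac{54}{729}=\frac{16}{6^3}=\mathcal A(A)^2.$$

Hence $\mathrm{Span}^+(A)$ is not even a minimizer. ∎

*Remarks:*

- The reverse part of [1, Appendix D] treats every vector $Wy$, $y\ge0$, as a point of the data, and deduces $A^{-1}W\ge0$. This is the step that fails. In our example, the diagonal entries of $A^{-1}W$ equal $-1/4$.
- These sources have $n-1$ independent samples on each facet of the orthant. The "sufficiently spread" condition of [1, Prop. 4] therefore does not guarantee the recovery of $A$.

For $n\ge3$, the failure affects every matrix which really mixes the sources.

**Theorem 2.** *Fix an invertible $A\ge0$. The implication $(C_S)\Rightarrow(C_X)$ holds for all non-negative source matrices if and only if $n=2$ or $A$ is monomial. In every other case it fails for some source matrix with $2n-2$ samples.*

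*Proof:* See Appendix B.

### C. Sufficient conditions

*1) A condition valid for all mixing matrices:* The sources are *locally dominant* if, for each $j$, some sample is a positive multiple of $e_j$. The sufficiency of this condition, asserted in [1], is correct. No weaker condition on a finite source matrix guarantees recovery for all $A$.

**Theorem 3.** *Fix $S\in\mathbb R_+^{n\times K}$. Condition $(C_X)$ holds for every invertible $A\ge0$ if and only if the sources are locally dominant.*

*Proof:* See Appendix C.

*2) A condition for a fixed mixing matrix:* Pure samples are not needed if the hypothesis may depend on $A$.

**Theorem 4.** *Fix an invertible $A\ge0$ with $a_i^Ta_j>0$ for all $i,j$. There is $\eta>0$, depending only on $A$, such that $(C_X)$ holds for every $S\ge0$ with the following property: for all $i\ne j$, some positive multiple $s$ of a sample satisfies*

$$s_i=0,\qquad \|s-e_j\|_\infty\le\eta. \tag{4}$$

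*Proof:* See Appendix D.

For $n\ge3$, the samples $e_j+\eta e_k$, $j\neq k$, have this property, and each of them has two active sources.

## IV. CONCLUSION

For three or more sources, and with the aperture minimized over non-negative cones, Theorem 5 of [1] is valid in one direction only. Its source condition says that the mixing cone cannot be shrunk to an admissible subcone, which is weaker than having the least aperture. The same sources can allow recovery for $A=I_n$ and prevent it for another $A$, so a necessary and sufficient condition must involve both factors. Theorem 4 gives a sufficient condition of this type. Its proof uses compactness and provides no explicit value of $\eta$.

## APPENDIX A: PROOF OF THEOREM 1

The orthant is admissible for $S$, and by Lemma 1 any other admissible cone has a smaller aperture. Hence $(C_S)$ holds exactly when there is no other admissible cone for $S$.

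The map $\mathrm{Span}^+(U)\mapsto\mathrm{Span}^+(AU)$ is a bijection from the admissible cones for $S$ onto the admissible cones for $X$ contained in $\mathrm{Span}^+(A)$. Indeed, $(AU)^{-1}X=U^{-1}S$, and $\mathrm{Span}^+(AU)\subseteq\mathrm{Span}^+(A)$ means $U\ge0$. This map sends the orthant to $\mathrm{Span}^+(A)$, which proves the equivalence.

Finally, by Lemma 1, an admissible cone strictly inside $\mathrm{Span}^+(A)$ would contradict $(C_X)$. ∎

## APPENDIX B: PROOF OF THEOREM 2

*Cases where the implication holds.* Assume $(C_S)$. If $A$ is monomial, then $\mathrm{Span}^+(A)$ is the orthant. By Theorem 1 it is the only admissible cone for $X$, so $(C_X)$ holds.

Let $n=2$. If no sample were a positive multiple of $e_1$, the finitely many samples would lie in the cone generated by $e_1+\varepsilon e_2$ and $e_2$ for some $\varepsilon>0$. This cone has aperture less than $1$, contradicting $(C_S)$. The same argument applies to $e_2$. Every admissible cone for $X$ therefore contains $a_1$ and $a_2$, and Lemma 1 gives $(C_X)$.

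*Remaining cases.* Let $n\ge3$ and let $A$ be non-monomial. If each column of $A$ had a row in which it alone is non-zero, $A$ would be monomial. After relabeling the sources, we may thus assume that the support of $a_1$ lies in that of $a_2+\dots+a_n$. Put $u=e_2+\dots+e_n$, and choose $t>0$ so small that $p=u-te_1$ satisfies $Ap\ge0$.

For $\eta>0$, let the samples be the $2n-2$ non-negative vectors

$$q_k=e_1+\eta e_k,\qquad r_k=p+tq_k=u+t\eta e_k,\qquad 2\le k\le n. \tag{5}$$

i. *Condition $(C_S)$ holds for every $\eta>0$.* Let $\mathrm{Span}^+(U)$ be admissible for $S$. The $r_k$ have first coordinate zero. They are independent, because their other coordinates form the positive definite matrix $\mathbf 1\mathbf 1^T+t\eta I_{n-1}$. Hence $n-1$ columns of $U$ have first coordinate zero. Call the remaining column $v$.

Each $q_k$ must use $v$ with a positive coefficient, so the support of $v$ lies in $\{1,k\}$ for every $k\ge2$. Since $n\ge3$, the vector $v$ is a positive multiple of $e_1$. Its contribution to $q_k$ is then exactly $e_1$, and the other columns contribute $\eta e_k$. Thus $\mathrm{Span}^+(U)$ contains $e_1,\dots,e_n$ and is the orthant.

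ii. *Condition $(C_X)$ fails for small $\eta$.* Put $W=A\,[p,q_2,\dots,q_n]\ge0$. Then

$$\det W=\det A\cdot\det\begin{pmatrix}-t&\mathbf 1^T\\ \mathbf 1&\eta I_{n-1}\end{pmatrix}=-\eta^{\,n-2}(t\eta+n-1)\det A\ne0.$$

By (5), $\mathrm{Span}^+(W)$ is admissible for $X$. As $\eta\to0$, the determinant tends to $0$, while the columns of $W$ tend to the non-zero vectors $Ap,a_1,\dots,a_1$. Therefore $\mathcal A(W)\to0$, and $\mathcal A(W)<\mathcal A(A)$ for small $\eta$. ∎

## APPENDIX C: PROOF OF THEOREM 3

*Sufficiency.* Under local dominance, every admissible cone for $X$ contains $a_1,\dots,a_n$, and hence contains $\mathrm{Span}^+(A)$. Lemma 1 gives $(C_X)$.

*Necessity.* We use elementary column operations, a standard way of producing a second factorization (see [4, Sec. 2]). Suppose, after relabeling, that no sample is a positive multiple of $e_1$. As $K$ is finite, there is $\varepsilon>0$ such that every sample $s$ satisfies

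$$\varepsilon s_1\le s_2+\dots+s_n. \tag{6}$$

Take any invertible $B$ with positive entries, and choose $t\in(0,1]$ with $b_j\ge tb_2$ for all $j\ge3$. For $\delta>0$, put

$$A=[\delta b_1,\ b_2,\ \dots,\ b_n],\qquad W=[\delta b_1+t\varepsilon b_2,\ b_2,\ b_3-tb_2,\ \dots,\ b_n-tb_2].$$

Then $W\ge0$ and $\det W=\det A\neq0$. For every sample $s$,

$$As=\sum_{j\ne2}s_jw_j+\big[(1-t)s_2+t(s_2+\dots+s_n-\varepsilon s_1)\big]w_2.$$

All the coefficients are non-negative by (6), so $\mathrm{Span}^+(W)$ is admissible for $X$. However,

$$\frac{\mathcal A(W)}{\mathcal A(A)}=\frac{\delta\|b_1\|}{\|\delta b_1+t\varepsilon b_2\|}\prod_{j\ge3}\frac{\|b_j\|}{\|b_j-tb_2\|}\longrightarrow0\qquad\text{as }\delta\to0.$$

Thus $(C_X)$ fails for small $\delta$. ∎

## APPENDIX D: PROOF OF THEOREM 4

Suppose that no such $\eta$ exists. Then there are numbers $\eta_l\to0$, sources $S_l$ with property (4) for $\eta_l$, and cones $\mathrm{Span}^+(W_l)\ne\mathrm{Span}^+(A)$ admissible for $AS_l$, such that

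$$\mathcal A(W_l)\le\mathcal A(A). \tag{7}$$

i. *The competing cones approach the mixing cone.* Scale the columns of $W_l$ to unit length, and pass to a subsequence with $W_l\to W_\infty\ge0$. For each $j$, property (4) provides vectors $y_l\ge0$ with $W_ly_l\to a_j$. They are bounded by (3), so $a_j=W_\infty y$ for some $y\ge0$.

It follows that $W_\infty$ is invertible and that its cone contains $\mathrm{Span}^+(A)$. Inequality (7) passes to the limit, so the two cones are equal by Lemma 1. After reordering and rescaling columns, we may assume $W_l\to A$.

Now multiply the $i$-th column of $W_l$ by $(W_l^{-1}A)_{ii}$, which tends to $1$. Dropping the index $l$, we obtain

$$W^{-1}A=I_n+E,$$

where $E$ has zero diagonal and $E\to0$. Put $\rho=\sum_{i,j}|E_{ij}|$. Then $\rho>0$, because the cones of $W$ and $A$ differ.

ii. *Their apertures eventually exceed $\mathcal A(A)$.* For $i\ne j$, let $s$ be the vector in (4). Admissibility gives

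$$0\le(W^{-1}As)_i=(Es)_i\le E_{ij}+\eta\rho.$$

Consequently,

$$E_{ij}\ge|E_{ij}|-2\eta\rho. \tag{8}$$

Since $W=A(I_n+E)^{-1}$ and $E$ has zero trace,

$$\det W=(1+O(\rho^2))\det A,\qquad w_j=a_j-\sum_{i\ne j}E_{ij}a_i+O(\rho^2),$$

with constants depending only on $A$. Put $g_{ij}=a_i^Ta_j/\|a_j\|^2>0$. Taking logarithms in (2) and using (8), we get

$$\log\frac{\mathcal A(W)}{\mathcal A(A)}=\sum_{i\ne j}g_{ij}E_{ij}+O(\rho^2)\ \ge\ \rho\Big(\min_{i\ne j}g_{ij}-2\eta\sum_{i\ne j}g_{ij}-O(\rho)\Big).$$

As $\eta$ and $\rho$ tend to $0$, the right side is eventually positive. This contradicts (7). ∎

## REFERENCES

[1] W. S. B. Ouedraogo, A. Souloumiac, M. Jaïdane and C. Jutten, "Non-negative blind source separation algorithm based on minimum aperture simplicial cone," *IEEE Trans. Signal Process.*, vol. 62, 2014; HAL hal-00960232.

[2] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" *Advances in Neural Information Processing Systems 16*, 2003.

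[3] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen and S. H. Jensen, "Theorems on positive data: On the uniqueness of NMF," *Computational Intelligence and Neuroscience*, article 764206, 2008.

[4] N. Gillis, "Sparse and unique nonnegative matrix factorization through data preprocessing," *J. Mach. Learn. Res.*, vol. 13, pp. 3349–3386, 2012.

[5] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no pure-pixel case," arXiv:1406.5273.

[6] X. Fu, W.-K. Ma, K. Huang and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[7] O. Vu Thanh and N. Gillis, "Maximum-volume nonnegative matrix factorization," arXiv:2602.04795, 2026.

[8] W. Dorrell, P. E. Latham and J. Whittington, "Convex efficient coding," arXiv:2601.10482, 2026.
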